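# Classification of divisible finite-resource loading rules representable via generalized subtour elimination constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact algorithms for vehicle routing describe feasible routes either through generalized subtour elimination constraints (GSECs) or through the resources of a labeling algorithm. We determine the loading rules that admit both descriptions. Our rules have finitely many customer types with arbitrary real sizes. They are closed under taking subroutes, unaffected by splitting a customer into consecutive parts, and topologically regular. Suppose that such a rule is representable by GSECs on every instance, and has a labeling with $m$ continuous resources or with $O(N^m)$ states at resolution $1/N$. We prove that the order of a route then matters only through the peak loads of at most $m$ linear pickup-and-delivery compartments, and we characterize the rules that arise. No linearity or convexity is assumed. If the rule is convex, it is the conjunction of a permutation-invariant constraint and at most $m$ compartments of fixed capacity.

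*Keywords:* representability, generalized subtour elimination constraints, vehicle routing, resource extension functions, pickup and delivery

## 1 Introduction

The two-index formulation of Laporte and Nobert [10] has been carried over to many vehicle routing problems by changing only the right-hand sides (RHS) of its *generalized subtour elimination constraints* (GSECs) [1, 2, 3, 4]. Ghosal et al. [3] showed that this is possible whenever the feasible routes are downward closed and permutation invariant. The bike sharing rebalancing problem (BRP) is not permutation invariant, and yet it has such a formulation [1].

Ota [14] explained this example by characterizing the families of forests that GSECs represent. For routes, the key condition is that no minimal infeasible route has a feasible reordering. He also showed that maxima of linear functions (XOS functions) always produce representable families. These results decide whether one given instance is representable. They leave open what a routing *problem* looks like when all its instances are, and in particular whether the BRP is one of many different order-dependent examples.

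We answer this question for divisible loading rules that can be checked by carrying finitely many resources along a route, as labeling algorithms do [7]. The resources may evolve nonlinearly, and no relation between them and the GSECs is assumed. Our contributions are as follows.

- We characterize the rules that are representable and have a continuous or pseudo-polynomial labeling (Section 3). With $m$ resources, or $O(N^m)$ states, feasibility depends only on the total demand and on the peak loads of at most $m$ linear compartments, whose capacities may depend on the total demand. The bound $m$ does not depend on the number of customer types.
- We show that the capacities are constant in two cases (Section 4). A convex rule consists of a permutation-invariant constraint and at most $m$ compartments. If routes can serve arbitrarily large demands of all types, the compartments alone suffice. In this case the sufficient XOS condition of [14] is also necessary, with at most $m$ linear functions.
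- For rules given by fixed compartments, we show that the XOS right-hand side is close to the strongest one when customers are small. We also decide representability for multi-commodity rebalancing and for a model of nonlinear charging, and we give a representable rule with neither kind of labeling (Section 5).

Thus, within this class, pickup and delivery is the only way in which the order of the customers can matter.

Lemma 1 adapts the minimal infeasibility property of [14], and our lower bounds distinguish routes by their completions, as in the Myhill–Nerode theorem [13]. Sets of words defined by the letter counts of their factors are studied as abelian subshifts [8]. The main theorem is similar in spirit to the fact that finite-dimensional sufficient statistics force exponential families [9].

**Notation:** We write $[p]=\{1,\dots,p\}$, $e_i$ for the unit vectors, $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the $\ell_1$-norm. Vector inequalities, including strict ones, are componentwise. The segment from $x$ to $y$ is $[x,y]$, and $\operatorname{Box}(T)=\{x:0\le x\le T\}$. A vector is *mixed* if it has both a positive and a negative entry.

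## 2 Loading rules and edge-based formulations

Fix a number $p$ of customer types. A *customer* $v=(i,\sigma)$ has a type $i\in[p]$, a size $\sigma\ge0$ and the demand $d_v=\sigma e_i$. A *route* $P$ is a finite sequence of customers, and its *total* $d(P)$ is the sum of their demands. A *subroute* is a contiguous, possibly empty, subsequence. Concatenation is written $PZ$.

A *refinement* of $P$ is obtained by inserting customers of size zero and by splitting customers $(i,\sigma+\sigma')$ into consecutive customers $(i,\sigma),(i,\sigma')$. A *piece* of $P$ is a subroute of a refinement, and a *chord* of $P$ is the total of a piece. The chords form a compact set, and each is a convex combination of totals of subroutes.

The *distance* between two routes is the infimum of $\sum_h|\sigma_h-\sigma'_h|$ over their refinements with a common sequence of types. If it is less than $\varepsilon$, then each chord of one route is within $\varepsilon$ of a chord of the other.

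**Definition 1.** A *loading rule* is a nonempty set $\mathcal L$ of routes, called *feasible*, such that:

- (L1) subroutes of feasible routes are feasible;
- (L2) refining a route does not change whether it is feasible;
- (L3) $\mathcal L$ is the closure of its interior.

Routes in the interior of $\mathcal L$ are called *stable*.

Condition (L2) is the divisibility in our title. It concerns only the rule: in an instance, each customer is still visited once. Condition (L3) holds whenever $\mathcal L=\{P:G(P)\le1\}$ for a continuous function $G$ that is positively homogeneous in the sizes.

Pieces of stable routes are stable, so the empty route is stable. We fix $\eta\in(0,1]$ such that every route with $\|d(P)\|\le\eta$ is stable.

**Example 1.** A robust capacity constraint $\max_{w\in\mathcal U}w\cdot d(P)\le Q$, with $\mathcal U\subseteq\mathbb R^p_+$ compact and $Q>0$, is a permutation-invariant loading rule. For an order-dependent rule, take $w\in\mathbb R^p$ and define the *peak load*
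$$\pi_w(P)=\max\{w\cdot d(W):W\text{ a subroute of }P\}.$$
This is the largest value of the recursion $q\leftarrow\max\{0,q+w\cdot d_v\}$ started at $0$ [11]. So $\pi_w(P)\le Q$ says that a *compartment* of capacity $Q$ never overflows, when some types load it and others unload what is available. The BRP is the rule $\pi_w(P)\le Q$, $\pi_{-w}(P)\le Q$ with $w=(1,-1)$ [14, Section 5.1]. ∎

An *instance* consists of a finite set $V$ of customers, each feasible on its own, and a fleet size $k$. Different customers may have the same type and size. A *plan* is a partition of $V$ into $k$ nonempty routes, and its edge vector $x$ marks the pairs of consecutive customers. Given a *RHS function* $f$, with $f(S)\in\{1,\dots,|S|\}$, the GSECs are
$$x(E(S))\le|S|-f(S),\qquad\emptyset\ne S\subseteq V,\tag{1}$$
where $E(S)$ is the set of edges inside $S$.

**Definition 2.** A loading rule is *representable* if every instance has a RHS function $f$ such that a plan satisfies (1) if and only if all its routes are feasible.

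As in [14], the inequalities do not see the direction of a route. The following sufficient condition is implicit in [14, Section 4].

**Fact 1.** *Let $K\subseteq\mathbb R^p_+$. If a route is feasible exactly when the totals of all its subroutes lie in $K$, then the rule is representable.*

*Proof.* Let $f(S)=1$ if $d(S)\in K$, and $f(S)=2$ otherwise. A plan has $x(E(S))=|S|-1$ if $S$ is the customer set of a subroute, and $x(E(S))\le|S|-2$ otherwise. ∎

We now formalize resources. An *$N$-route* is a route whose customers all have size $1/N$.

**Definition 3.** A *labeling* is a map $\Lambda$ on the feasible routes such that, whenever $\Lambda(P)=\Lambda(P')$, we have $PZ\in\mathcal L\iff P'Z\in\mathcal L$ for every route $Z$.

- It is *continuous with $m$ resources* if it takes values in $\mathbb R^m$ and, for each sequence of types, is continuous in the sizes.
- It is *pseudo-polynomial of degree $m$* if it takes $O(N^m)$ values on the feasible $N$-routes with at most $N$ customers.

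A rule has *dimension at most $m$* if it has a labeling of either kind.

Any rule that is checked by continuous resource extension functions has a labeling of the first kind. The second kind requires no continuity.

## 3 Representable loading rules

Throughout Sections 3.1–3.3, $\mathcal L$ is a representable loading rule.

### 3.1 Chords of stable routes

An infeasible route is *minimal* if all its proper subroutes are feasible. We first recover property $(\star)$ of [14] in the presence of a prescribed fleet size.

**Lemma 1.** *If $W$ is a minimal infeasible route with $n\ge2$ customers, then no reordering of $W$ is feasible.*

*Proof.* Add $n$ dummy customers of total size at most $\eta$, and set $k=n+1$. The plan formed by $W$ and $n$ dummy routes violates (1) for some $S$.

Suppose that a customer of $W$ lies outside $S$. Deleting its edges cuts $W$ into two or three feasible routes, and we can join dummy routes to restore the number $k$. The new plan is feasible and $x(E(S))$ has not decreased, a contradiction. Hence $S$ contains all customers of $W$, and every reordering of $W$ violates the same inequality. ∎

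For $N\ge1/\eta$, let $B_N$ be the set of totals of minimal infeasible $N$-routes. These routes have at least two customers.

**Lemma 2.** *Suppose that $d(P)\in B_N$ and that $P$ has, for every type, a customer of that type of size at least $2/N$. Then $P$ is infeasible.*

*Proof.* Let $W$ be a minimal infeasible $N$-route with $d(W)=d(P)$. Split off from $P$ two customers equal to the first and last customers of $W$. The remaining customers of $P$ and of $W$ have the same total, so they can be refined, type by type, into the same multiset. The refined $W$ is still minimal infeasible, since its first and last customers were not split. Its reordering, the refined $P$, is infeasible by Lemma 1. ∎

Let $D$ be the set of totals of stable routes. It is open relative to $\mathbb R^p_+$ and contains every $x\ge0$ with $\|x\|\le\eta$. Define
$$g(x)=\inf\{\lambda>0:[0,x/\lambda]\subseteq D\},\qquad x\in\mathbb R^p_+.$$
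The function $g$ is positively homogeneous and $g(x)\le\|x\|/\eta$. Moreover, $g(x)<1$ if and only if $[0,x]\subseteq D$, while $g(x)=1$ if and only if $[0,x]\setminus D=\{x\}$.

For $z\ge0$, the *staircase* $\operatorname{St}(z,n)$ consists of $n$ repetitions of $(1,z_1/n),\dots,(p,z_p/n)$. Its total is $z$, and its chords are within $2\|z\|/n$ of $[0,z]$.

**Lemma 3.**

(a) *If points $t_N\in B_N$ converge to $t$ along a sequence $N\to\infty$, then $t\notin D$.*

(b) *A route is stable if and only if all its chords lie in $D$.*

(c) *If $g(t)=1$, then the distance from $t$ to $B_N$ tends to $0$.*

*Proof.* (a) Suppose that $t=d(P)$ with $P$ stable. Add to $P$ a customer of size zero of each type, adjust the sizes to obtain the total $t_N$, and round the cumulative sizes of each type to multiples of $1/N$. After splitting, we get $N$-routes with totals $t_N$ that converge to $P$. They are feasible for large $N$, contradicting Lemma 1.

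(b) Pieces of stable routes are stable, which gives one direction. By compactness, having all chords in $D$ is an open condition, so it suffices to show that it implies feasibility. Let $P$ be infeasible. As $\mathcal L$ is closed, the $N$-routes obtained by rounding $P$ are infeasible for large $N$, and they contain minimal infeasible subroutes. The totals of these subroutes accumulate at a chord of $P$, which is outside $D$ by (a).

(c) The staircase $\operatorname{St}(t,n)$ is not stable, since $t\notin D$. So there are infeasible routes arbitrarily close to it, and their roundings are infeasible $N$-routes for all large $N$. As $n$ is arbitrary, there are points $t_N\in B_N$ whose distance to $[0,t]$ tends to $0$. By (a), their only accumulation point is $t$. ∎

### 3.2 A lower bound on the number of resources

The next definition describes a family of routes in which $r$ parameters can each be detected by a suitable completion.

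**Definition 4.** A *test family of order $r$* consists of polygonal curves $Y_s$, for $s\in[0,1]^r$, and a constant $c>0$. The curves start at $0$ and end at points of norm at most $\eta/2$. They have a fixed number of steps, which are nonnegative vectors depending continuously on $s$. Whenever $s_j<s'_j$, there must be a vector $z\ge c\mathbf 1$ such that:

(i) every point of $Y_s+[0,z]$ is at distance at least $c(s'_j-s_j)$ from $\mathbb R^p_+\setminus D$; and

(ii) $g(y+z)=1$ for some $y\in Y_{s'}$.

**Lemma 4.** *If $\mathcal L$ has dimension at most $m$, then every test family has order at most $m$.*

*Proof.* Let $0<\delta\le\eta/2$. Say that a route *follows* $Y_s$ if the set of totals of its terminal pieces is within Hausdorff distance $\delta$ of $Y_s$. Such a route has total size at most $\eta$, so it is stable. We claim the following.

> If $P$ and $P'$ follow $Y_s$ and $Y_{s'}$, and $c(s'_j-s_j)>4\delta$, then there is a route $Z$ with $PZ\in\mathcal L$ and $P'Z\notin\mathcal L$.

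Take $z$ and $y$ from Definition 4, and a terminal piece of $P'$ whose total $y'$ is within $\delta$ of $y$. Fix $n\ge2(\|z\|+2\delta)/\delta$. By Lemma 3(c), for all large $N$ there is $t_N\in B_N$ within $\delta$ of $y+z$. Put $z'=t_N-y'$ and $Z=\operatorname{St}(z',n)$. Then $\|z'-z\|\le2\delta$ and $z'\ge(c/2)\mathbf 1$.

For large $N$, every customer of $Z$ has size at least $2/N$. The route $P'Z$ has a piece of total $t_N$ that contains $Z$, so it is infeasible by Lemma 2. On the other hand, every chord of $Z$ is within $3\delta$ of $[0,z]$. Hence each chord of $PZ$ is a chord of $P$ or is within $4\delta$ of $Y_s+[0,z]$. By (i) and Lemma 3(b), $PZ$ is stable. This proves the claim.

Suppose that $\Lambda$ is continuous with $m<r$ resources, and fix $\delta<c/4$. Replace each step of $Y_s$ by a staircase with a large fixed number of repetitions, and reverse the resulting sequence. This gives a route $P_s$ that follows $Y_s$, with fixed types and with sizes continuous in $s$. By the Borsuk–Ulam theorem [12], some $s$ on the boundary of $[0,1]^r$ has $\Lambda(P_s)=\Lambda(P_{\mathbf 1-s})$. As $s$ and $\mathbf 1-s$ differ by $1$ in some coordinate, this contradicts the claim.

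Suppose instead that $\Lambda$ is pseudo-polynomial of degree $m$, and take $\delta=p/N$. The points $\lfloor Ny\rfloor/N$, for $y\in Y_s$, form a chain. Joining them by steps of size $1/N$ and reversing gives an $N$-route with at most $N$ customers that follows $Y_s$. A grid of spacing $5\delta/c$ in $[0,1]^r$ yields $\Omega(N^r)$ such routes, with distinct labels by the claim. Hence $r\le m$. ∎

### 3.3 The shape of the feasible totals

In this subsection we assume that every test family has order at most $m$. At this point $D$ is only known to be open. We show that $g$ is continuous on $\mathbb R^p_{++}$, and then that it is polyhedral below every point with $g<1$.

**Lemma 5.** *If $0<x<y$ and $g(x),g(y)<1$, then $g<1$ on $[x,y]$.*

*Proof.* Suppose not. Then $x$ and $y$ are linearly independent, and the triangle $\operatorname{conv}\{0,x,y\}$ has a point outside $D$. We touch the complement of $D$ with a strictly curved surface and build a test family along it.

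*The touching point.* Let $u=y-x$. Choose $\kappa\in(0,1)$ with $g(x),g(y)<1/(1+\kappa)$ and $\kappa(\|y\|+1)<\min_iu_i$. Write vectors as $z=\alpha x+\beta y+w$, with $w$ orthogonal to $x$ and $y$. On the cone $A=\{z\in\mathbb R^p_+:\alpha,\beta\ge0\}$ define
$$\psi(z)=\alpha+\beta+\kappa\frac{\alpha\beta}{\alpha+\beta}+M\|w\|,$$
where $M\ge1$ and $0/0=0$. This function is continuous and positively homogeneous, and $\|z\|\le(\|y\|+1)\psi(z)$.

Let $t$ minimize $\psi$ over $A\setminus D$. From now on, $\alpha,\beta,w$ are the coordinates of $t$, and $\omega=\alpha+\beta$. The point of the triangle gives $\psi(t)\le1+\kappa$, so $\omega\le1+\kappa$ and $\|w\|\le2/M$. The segments $[0,(1+\kappa)x]$ and $[0,(1+\kappa)y]$ are compact subsets of $D$, so $\alpha,\beta>0$ when $M$ is large. Since $\|t\|>\eta$, we also have $\omega\ge\eta/(2\|y\|)$, and hence $t>0$, when $M$ is large. Fix such an $M$. Then $t$ is interior to $A$, all points of $A$ with $\psi<\psi(t)$ lie in $D$, and $g(t)=1$.

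Put $\xi=\kappa(\alpha-\beta)/(\omega\psi(t))$ and $v=u-\xi t$. As $\|\xi t\|\le\kappa(\|y\|+1)$, we have $v>0$. For $\lambda\in[1/2,2]$ and small $|\rho|$, direct substitution gives
$$\psi(\lambda t+\rho v)=\lambda\psi(t)-\frac{\kappa\rho^2}{(\lambda-\xi\rho)\,\omega}\le\psi(t)(\lambda-c_0\rho^2),\qquad c_0=\frac{\kappa}{3\omega\psi(t)}.$$
Consequently, there are $\rho_0,c_1>0$ such that
$$\operatorname{dist}(\lambda t+\rho v,\ \mathbb R^p_+\setminus D)\ge c_1(1-\lambda+c_0\rho^2)\quad\text{for }\lambda\in[0,2],\ |\rho|\le\rho_0.\tag{2}$$
For $\lambda\ge1/2$, this holds because $\psi$ is locally Lipschitz in the interior of $A$. For $\lambda\le1/2$, it holds because $[0,t/2]$ is a compact subset of $D$.

*The test family.* Let $r=m+1$, let $\theta>0$ be small, and put $\varepsilon=c_0\theta^2$ and $\rho_j=(2j-1)\theta$. Let $H_s$ be the piecewise linear function on $[0,2r\theta]$ that interpolates the value $0$ at the even multiples of $\theta$ and the value $\varepsilon s_j$ at $\rho_j$. Define
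$$Y_s=\{H_s(\rho)t+\rho v:0\le\rho\le2r\theta\}.$$
For small $\theta$, this curve is short and its steps $\theta v\pm\varepsilon s_jt$ are positive.

Given $s_j<s'_j$, take $z=(1-\varepsilon s'_j)t-\rho_jv$, which is at least $t/2$ for small $\theta$. Condition (ii) holds, since $t\in Y_{s'}+z$. A point of $Y_s+[0,z]$ has the form $\lambda t+(\rho-\mu\rho_j)v$, where $\mu\in[0,1]$ and $\lambda=H_s(\rho)+\mu(1-\varepsilon s'_j)$. The quantity $\lambda-c_0(\rho-\mu\rho_j)^2$ increases with $\mu$, as its derivative is at least $1-\varepsilon-2c_0(2r\theta)^2>0$. At $\mu=1$ it equals
$$1-\varepsilon s'_j+H_s(\rho)-c_0(\rho-\rho_j)^2\le1-\varepsilon(s'_j-s_j).$$
Indeed, $H_s(\rho)\le\varepsilon s_j$ if $|\rho-\rho_j|\le\theta$, and $H_s(\rho)\le\varepsilon\le c_0(\rho-\rho_j)^2$ otherwise. Now (2) gives (i). We have a test family of order $m+1$, a contradiction. ∎

Define
$$K=\operatorname{cl}\{x\in\mathbb R^p_{++}:g(x)<1\}.\tag{3}$$

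**Lemma 6.** *The function $g$ is locally Lipschitz on $\mathbb R^p_{++}$, and the total of every feasible route lies in $K$.*

*Proof.* Let $X\subseteq\mathbb R^p_{++}$ be compact and let $G>\sup_Xg$. Choose $C\ge1/\eta$ so that every positive vector of norm $1/C$ is less than $x/G$ for all $x\in X$. Take $x\in X$, $e>0$, $\lambda\in(g(x),G)$ and $\mu=C\|e\|$. The point $(x+e)/(\lambda+\mu)$ lies on $[e/\mu,x/\lambda]$, where $g<1$ by Lemma 5. Letting $\lambda\to g(x)$ gives
$$g(x+e)\le g(x)+C\|e\|.$$
For distinct $x,x'\in X$, there is $\tau=O(\|x-x'\|)$ such that $\tau>0$ and $e=(1+\tau)x'-x>0$. Then $g(x')\le g(x+e)\le g(x)+O(\|x-x'\|)$.

By (L3), it suffices to prove the second statement for a stable route $P$. Let $\gamma:[0,1]\to\mathbb R^p_+$ be the continuous curve traced by the totals of its initial pieces. For small $\varepsilon>0$, the points $\gamma(\tau)+\varepsilon\tau\mathbf 1$, with $\tau\in(0,1]$, are positive and lie in $D$. Along them, $g$ is continuous, never equals $1$, and tends to $0$ as $\tau\to0$. Hence $g(d(P)+\varepsilon\mathbf 1)<1$. ∎

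**Lemma 7.** *Up to positive scaling, at most $m$ mixed vectors occur as gradients of $g$ on $\mathbb R^p_{++}$.*

*Proof.* Let $a_j=\nabla g(x_j)$, for $j\in[r]$, be mixed vectors, none a positive multiple of another. A point with nonzero gradient has $g>0$, so by homogeneity we may assume that $g(x_j)=1$. We build a test family of order $r$.

*A curve that separates the gradients.* Put $a_0=-\mathbf 1$. Consider chains $0=y_0<\dots<y_n$ on which each of $a_0,\dots,a_r$ has a unique maximizer, starting from the chain $\{0\}$. Suppose that $a_i$ and $a_j$, with $j\ge1$ and $i\ne j$, have the same maximizer $y_h$.

The hyperplane $a_j^\perp$ meets $\mathbb R^p_{++}$, and $a_i$ is not a positive multiple of $a_j$. So there is $u>0$ such that $a_i\cdot u$ and $a_j\cdot u$ have opposite signs, and $a_l\cdot u\ne0$ for all $l$. Taking $u$ short, insert $y_h+u$ after $y_h$ and shift all later points by $u$. Maximizers remain unique, distinct maximizers remain distinct, and those of $a_i$ and $a_j$ become distinct.

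After finitely many insertions, the maximizers $y_{n_j}$ of the vectors $a_j$ are all distinct. Since $a_0$ is maximized at $y_0$, we have $n_j\ge1$ for $j\in[r]$. Let $y(\tau)$, for $\tau\in[0,n]$, interpolate the chain linearly.

*The test family.* Let $J_j=\{\tau\in[0,n]:|\tau-n_j|\le1/4\}$. Let $\zeta_j$ be a continuous piecewise linear function that equals $1$ on $J_j$ and vanishes where $|\tau-n_j|\ge1/2$. Put
$$y_s(\tau)=y(\tau)+\theta\sum_{j\in[r]}s_j\zeta_j(\tau)x_j.$$
Fix $\theta>0$ so small that all steps of $y_s$ are positive and that, for some $\gamma>0$,
$$a_j\cdot y_s(\tau)\le a_j\cdot y_s(n_j)-\gamma\quad\text{for all }s,\ j\text{ and }\tau\notin J_j.$$
Let $Y_s$ be the curve $\varepsilon y_s$, with $\varepsilon>0$ small.

By differentiability and homogeneity, $g(\lambda x_j+\varepsilon w)=\lambda+\varepsilon a_j\cdot w+o(\varepsilon)$, uniformly for $\lambda\in[1/2,2]$ and bounded $w$. Hence, for $\lambda\in[1/2,3/2]$, the maximum of $g(\lambda x_j+\varepsilon y_s(\tau))$ over $\tau$ is attained in $J_j$. It therefore equals $\varphi_j(\lambda+\varepsilon\theta s_j)$, where
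$$\varphi_j(\lambda)=\max_{\tau\in J_j}g(\lambda x_j+\varepsilon y(\tau)).$$
Write $g(\lambda x_j+\varepsilon w)=\lambda g(x_j+\varepsilon w/\lambda)$. By Lemma 6, the difference quotients of this function of $\lambda$ on $[1/2,2]$ are $1+O(\varepsilon)$. So $\varphi_j$ is continuous, increases at rate at least $1/2$, and takes the value $1$ at some $\lambda_j=1+O(\varepsilon)$.

Given $s_j<s'_j$, take $z=(\lambda_j-\varepsilon\theta s'_j)x_j$. Then (ii) holds. Consider a point $\lambda x_j+\varepsilon y_s(\tau)$ of $Y_s+[0,z]$. If $\lambda\ge1/2$, the value of $g$ there is at most $1-\varepsilon\theta(s'_j-s_j)/2$, and (i) follows from Lemma 6. If $\lambda\le1/2$, the point is within $O(\varepsilon)$ of the compact set $[0,x_j/2]\subseteq D$, and (i) holds again. Thus $r\le m$. ∎

Fix representatives $a_1,\dots,a_r$ of the mixed gradients of $g$, where $r\le m$. Lemma 5 concerns only comparable points. The next lemma upgrades it to full convexity inside a box.

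**Lemma 8.** *Let $T>0$ satisfy $g(T)<1$. There are $Q_1,\dots,Q_r\in(0,\infty]$ such that, for $0<x<T$,*
$$g(x)<1\iff a_j\cdot x<Q_j\ \text{ for all }j\in[r].$$
*If $Q_j$ is finite, then $a_j/Q_j$ is a gradient of $g$.*

*Proof.* Write $\|x\|_T=\max_ix_i/T_i$ and $h_T(x)=\max\{g(x),\|x\|_T\}$. The function $h=h_T$ is positive, homogeneous and locally Lipschitz on $\mathbb R^p_{++}$. The set $U=\{v>T:g(v)<1\}$ is open and nonempty.

*Step 1: $h$ is convex on every line with direction $v\in U$.* Since $h=\max\{h_v,\|\cdot\|_T\}$, it suffices to prove this for $h_v$. Take $z_1>0$, $z_2=z_1+\tau v$ with $\tau>0$, and $\lambda_i>h_v(z_i)$. The points $y_i=z_i/\lambda_i$ satisfy $0<y_i<v$ and $g(y_i)<1$. Moreover, $y_2=\alpha y_1+\beta v$ with $\alpha,\beta>0$.

If $\alpha+\beta\ge1$, then $y_2-y_1=(\alpha+\beta-1)y_1+\beta(v-y_1)>0$. Otherwise $[y_1,y_2]\subseteq\operatorname{conv}\{0,y_1,v\}$. In both cases Lemma 5 gives $h_v<1$ on $[y_1,y_2]$. By homogeneity,
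$$h_v(\mu z_1+(1-\mu)z_2)<\mu\lambda_1+(1-\mu)\lambda_2\quad\text{for }\mu\in[0,1].$$
Letting $\lambda_i\to h_v(z_i)$ proves the claim.

*Step 2: every gradient of $h$ is some $e_i/T_i$ or a mixed gradient of $g$.* Let $h$ be differentiable at $x$. If $h(x)=x_i/T_i$, then $\nabla h(x)=e_i/T_i$, because this linear function is a minorant of $h$. If there is no such $i$, then $h=g$ near $x$, and $y=x/g(x)<T$. Lemma 5 and continuity give $g\le1=g(y)$ on $[y,T]$. So $\nabla g(y)\cdot(T-y)\le0$, while $\nabla g(y)\cdot y=1$. Hence $\nabla g(x)=\nabla g(y)$ is mixed.

By Euler's identity, it follows that
$$\nabla h(x)=\frac{h(x)}{b\cdot x}\,b\quad\text{for some }b\in\{a_1,\dots,a_r,e_1,\dots,e_p\}\text{ with }b\cdot x>0.\tag{4}$$
We say that $b$ *occurs* at $x$.

*Step 3: near each $x_0>0$, $h$ has a linear minorant that is tight at $x_0$.* As $\nabla h$ is locally bounded and $h(x_0)>0$, only vectors with $b\cdot x_0>0$ occur near $x_0$. For these vectors put $\hat b=h(x_0)b/(b\cdot x_0)$. The vectors $\hat b$ are distinct, so we can choose $v\in U$ and $\varepsilon>0$ such that the numbers $\hat b\cdot v$ differ pairwise by more than $4\varepsilon$.

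Let $\partial^+(x)$ and $\partial^-(x)$ be the right and left derivatives of $\tau\mapsto h(x+\tau v)$ at $0$. By Step 1, $\partial^+$ is an infimum of continuous difference quotients, so it is upper semicontinuous. Likewise, $\partial^-$ is lower semicontinuous. Put $\Delta=\partial^+(x_0)$. Take a small open ball $X$ around $x_0$ on which $\partial^+<\Delta+\varepsilon$, the above vectors $b$ have $b\cdot x>0$, and $|\nabla h(x)\cdot v-\hat b\cdot v|<\varepsilon$ whenever $b$ occurs at $x$.

By Step 1, the open set $\{x\in X:\partial^-(x)>\Delta-\varepsilon\}$ contains the interval $X\cap\{x_0+\tau v:\tau>0\}$. Let $X'$ be its component containing this interval. Any $b$ that occurs in $X'$ has $|\hat b\cdot v-\Delta|<2\varepsilon$, so only one $b$ does. By (4) and Rademacher's theorem, the locally Lipschitz function $h(x)/(b\cdot x)$ has gradient zero almost everywhere on $X'$, and so it is constant there.

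Thus $h$ agrees on $X'$ with a linear function $\ell$, and $h(x_0)=\ell(x_0)$ by continuity. For $x$ near $x_0$, the line $x+\mathbb Rv$ meets the open set $X'$. Convexity on this line gives $h(x)\ge\ell(x)$.

*Step 4: conclusion.* Step 3 implies that $h$ is convex. Otherwise, on some segment, $h$ minus its linear interpolant has a positive maximum. At the first maximizer, the corresponding local minorant has positive slope, which gives larger values just beyond that point.

Hence the minorants of Step 3 are global, and $h$ is their maximum. By Step 2, each is $x_i/T_i$ or has the form $a_j\cdot x/Q_j$, where $a_j/Q_j$ is a gradient of $g$. As $h>0$, two different positive multiples of $a_j$ cannot both be tight minorants. Set $Q_j=\infty$ if no multiple of $a_j$ appears. Then $h(x)=\max\{\|x\|_T,\max_ja_j\cdot x/Q_j\}$, and the lemma follows. ∎

### 3.4 The main characterization

**Theorem 1.** *For a loading rule $\mathcal L$, the following are equivalent.*

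(A) *$\mathcal L$ is representable and has a continuous labeling with finitely many resources.*

(B) *$\mathcal L$ is representable and has a pseudo-polynomial labeling.*

(C) *There are a set $K\subseteq\mathbb R^p_+$, mixed vectors $a_1,\dots,a_r$ and functions $Q_j:K\to\mathbb R_+$ such that*
$$K\cap\operatorname{Box}(T)=\{x\in\operatorname{Box}(T):a_j\cdot x\le Q_j(T),\ j\in[r]\}\quad\text{for all }T\in K,\tag{5}$$
*and a route $P$ is feasible if and only if*
$$d(P)\in K\quad\text{and}\quad\pi_{a_j}(P)\le Q_j(d(P))\ \text{ for all }j\in[r].\tag{6}$$

*If $\mathcal L$ is representable and has dimension at most $m$, then (C) holds with $r\le m$.*

*Proof.* Under (5), condition (6) says that the totals of all subroutes of $P$ lie in $K$.

Let $\mathcal L$ be representable and of dimension at most $m$. By Lemma 4, Section 3.3 applies. Take $K$ from (3) and the vectors $a_j$ fixed before Lemma 8. For $T\in K$, let $Q_j(T)$ be the maximum of $a_j\cdot y$ over $y\in K\cap\operatorname{Box}(T)$. Let $\Pi(T)$ be the right-hand side of (5), which then contains the left-hand side.

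Fix $\lambda\in(0,1)$. By (3), there is $T'>\lambda T$ with $g(T')<1$. Let $Q'_j$ be the numbers that Lemma 8 gives for $T'$. Every $y\in K\cap\operatorname{Box}(T)$ is a limit of points $y_n>0$ with $g(y_n)<1$, and $\lambda y_n<T'$ for large $n$. Hence $\lambda Q_j(T)\le Q'_j$. Every $x$ in the compact set $\lambda^2\Pi(T)$ therefore satisfies $x<T'$ and $a_j\cdot x<Q'_j$ for all $j$. It follows that
$$g(x)<1\quad\text{for every }x>0\text{ sufficiently close to }\lambda^2\Pi(T).\tag{7}$$
So $\lambda^2\Pi(T)\subseteq K$, and letting $\lambda\to1$ proves (5).

Feasible routes satisfy (6) by (L1) and Lemma 6. Conversely, let $P$ satisfy (6), and put $T=d(P)$. As $\Pi(T)$ is convex, it contains all chords of $P$. Multiply the sizes in $P$ by $\lambda^2$ and split the customers into parts of size at most $\eta/4$. After each part, insert one customer of each type, of size $\varepsilon$.

For small $\varepsilon>0$, each chord of the new route either has norm at most $\eta$, or is positive and close to $\lambda^2\Pi(T)$. By (7) and Lemma 3(b), the new route is stable. Letting $\varepsilon\to0$ and then $\lambda\to1$ shows that $P$ is feasible. This proves (C) with $r\le m$.

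Now assume (C). The rule is representable by Fact 1. Let $q_j(P)$ be the maximum of $a_j\cdot d(W)$ over the terminal subroutes $W$ of $P$, and set
$$\Lambda(P)=(d(P),q_1(P),\dots,q_r(P)).$$
For feasible $P$, the route $PZ$ is feasible exactly when $Z$ is feasible, $T=d(P)+d(Z)$ lies in $K$, and $q_j(P)+a_j\cdot d(Z')\le Q_j(T)$ for all $j$ and all initial subroutes $Z'$ of $Z$. So $\Lambda$ is a labeling. It is continuous, and it takes at most $(N+1)^{p(r+1)}$ values on the $N$-routes with at most $N$ customers. ∎

The case $r=0$ of (C) gives the downward closed, permutation-invariant rules, as in [3]. We add two remarks on the hypotheses.

First, dominance does not avoid the lower bound. Our proof of (C) used only that test families have bounded order. So a representable rule violating (C) has test families of arbitrarily large order $r$. In the proof of Lemma 4, take the grid points with a common coordinate sum. They give $\Omega(N^{r-1})$ $N$-routes such that each of any two has a feasible completion that the other lacks.

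Second, divisibility excludes no single representable instance. By [14, Section 4], a representable family of routes on $n$ customers is obtained by forbidding certain sets $S$, with $|S|\ge2$, as customer sets of subroutes. Give each customer its own type and size $1$. For each forbidden $S$, use a compartment of capacity $|S|-1$, with weight $1$ on $S$ and $-n$ elsewhere. This reproduces the family, possibly with exponentially many compartments. Theorem 1 says that $m$ compartments suffice whenever $m$ resources of any continuous kind do.

## 4 The case of constant capacities

The capacities in Theorem 1 may depend on the total. Each of the following conditions removes this dependence.

**Definition 5.** A loading rule is *convex* if, for each sequence of types, the feasible vectors of sizes form a convex set. It is *renewable* if every $x\in\mathbb R^p_+$ satisfies $x\le d(P)$ for some feasible route $P$.

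A rule is convex whenever feasibility amounts to a system of jointly convex constraints on the sizes and on auxiliary variables, such as loads. The BRP is both convex and renewable.

**Theorem 2.** *Let $\mathcal L$ be a representable loading rule of dimension at most $m$.*

(a) *If $\mathcal L$ is convex, there are a downward closed set $K^\downarrow\subseteq\mathbb R^p_+$ and vectors $w_1,\dots,w_r$, with $r\le m$, such that*
$$\mathcal L=\{P:d(P)\in K^\downarrow,\ \pi_{w_j}(P)\le1\text{ for all }j\in[r]\}.$$

(b) *If $\mathcal L$ is renewable, the same holds with $K^\downarrow=\mathbb R^p_+$. The least possible $r$ then equals the least number of resources of a continuous labeling.*

*Proof.* Keep the notation of the proof of Theorem 1. Put $Q^*_j=\sup_{x\in K}a_j\cdot x$, which is positive because $a_j$ is mixed and $K$ contains all short nonnegative vectors. Define
$$\Pi=\{x\ge0:a_j\cdot x\le Q^*_j,\ j\in[r]\},\qquad K^\downarrow=\bigcup_{T\in K}\operatorname{Box}(T).$$
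Clearly $K\subseteq\Pi\cap K^\downarrow$. We prove equality, and then take $w_j=a_j/Q^*_j$ for the finite $Q^*_j$. Let $x\in\Pi\cap K^\downarrow$ and $\lambda\in(0,1)$. As $K$ is closed, it suffices to show that $\lambda x\in K$.

(a) Any two routes have refinements with the same sequence of types. So the totals of feasible routes form a convex set, and so does its closure $K$. Since $K\cap\mathbb R^p_{++}=\{x>0:g(x)\le1\}$, the function $g$ is convex on $\mathbb R^p_{++}$. Each of its gradients $w$ thus satisfies $w\cdot y\le1$ on $K$.

Take $T\in K$ with $x\le T$, and $T'>\lambda T$ with $g(T')<1$. By the last statement of Lemma 8, the capacities for $T'$ satisfy $Q'_j\ge Q^*_j$. Hence $g(\lambda x+\varepsilon\mathbf 1)<1$ for small $\varepsilon>0$, and $\lambda x\in K$.

(b) Here $K^\downarrow=\mathbb R^p_+$. Choose $y_j\in K$ with $a_j\cdot y_j\ge\lambda a_j\cdot x$, and then $T\in K$ with $T\ge x$ and $T\ge y_j$ for all $j$. By (5), $\lambda x\in K$. Finally, for a rule given by $r$ fixed compartments, their final loads form a continuous labeling with $r$ resources. ∎

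The dependence on the total cannot be removed in general.

**Example 2.** Let $p=3$ and $K=\{x\ge0:x_1\le1\}\cup\{x\ge0:x_2\le1,\ x_1+x_2-x_3\le3\}$. Then (5) holds with $a_1=(1,1,-1)$, where the inequality is needed only when $T_1>1$. Condition (6) defines a loading rule, and we show that it does not have the form in Theorem 2(a).

Suppose that it does. Every single customer of type $2$ is feasible, so each $w_j$ has a nonpositive second entry. The route $(1,3),(3,1),(2,1)$ is feasible. Deleting its middle customer then preserves all the constraints of Theorem 2(a), but gives a route with total $(3,1,0)\notin K$. ∎

## 5 Right-hand sides and problem applications

Consider a rule given by fixed compartments $w_1,\dots,w_r$, as in Theorem 2(b). For a set $S$ of customers, let $\bar g(S)=\max\{0,\max_jw_j\cdot d(S)\}$. This is an XOS function, so the RHS function $\max\{1,\lceil\bar g(S)\rceil\}$ gives an exact formulation [14, Section 5].

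With a free fleet size, the strongest valid RHS is the least number $u(S)$ of feasible routes that partition $S$ [14, Section 3.2]. It may be expensive to compute, but the XOS function is close to it when customers are small.

**Proposition 1.** *If $|w_j\cdot d_v|\le\varepsilon<1/(4r+1)$ for all $j$ and all $v\in S\ne\emptyset$, then*
$$\max\{1,\lceil\bar g(S)\rceil\}\le u(S)\le\max\left\{1,\left\lceil\frac{\bar g(S)}{1-(4r+1)\varepsilon}\right\rceil\right\}.$$

*Proof.* Each feasible route has $w_j\cdot d(P)\le1$, which gives the lower bound. For the upper bound we use the Steinitz lemma [5]: vectors in the unit ball of any norm on $\mathbb R^r$ that sum to zero can be ordered so that all partial sums have norm at most $r$.

Let $n=|S|$, and apply the lemma in the maximum norm to the vectors $(w_j\cdot d_v-w_j\cdot d(S)/n)_{j\in[r]}$. In the resulting order, any $l$ consecutive customers have $w_j$-weight at most $l\,\bar g(S)/n+4r\varepsilon$. Let $k$ be the claimed upper bound, and cut the order into at most $k$ routes of at most $n/k+1$ customers. As $\bar g(S)/n\le\varepsilon$, all peak loads are at most $\bar g(S)/k+(4r+1)\varepsilon\le1$. ∎

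### 5.1 Multi-commodity rebalancing

Suppose that a vehicle carries $\nu$ commodities, as in [6], and that its load must stay in a compact convex set $C\subseteq\mathbb R^\nu$ with nonempty interior. There is a pickup type and a delivery type for each commodity, and $\operatorname{net}(x)\in\mathbb R^\nu$ denotes the change in load caused by a total $x$. A route is feasible if some initial load keeps the load in $C$. This is a loading rule, and the BRP is the case $\nu=1$.

**Proposition 2.** *This rule is representable if and only if $C$ is a parallelotope.*

*Proof.* Let $C$ be a translate of $\{q:0\le c_j\cdot q\le1,\ j\in[\nu]\}$, with $c_1,\dots,c_\nu$ a basis. The values $c_j\cdot q$ of the initial load can be chosen independently. So a route is feasible exactly when $|c_j\cdot\operatorname{net}(d(W))|\le1$ for all $j$ and all subroutes $W$, and Fact 1 applies.

Conversely, let the rule be representable. If $\operatorname{net}(x)$ is interior to $C-C$, then a fine staircase with total $x$ can keep the load near a segment interior to $C$. Hence $x\in D$.

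Take finitely many pairwise intersecting translates $C-y_i$, so that $y_i-y_j\in C-C$, and let $\lambda\in(0,1)$. Choose a route whose load passes through all points $\lambda y_i$ and stays very close to their convex hull. Its chords lie in $D$, so it is feasible by Lemma 3(b). Thus the sets $C-\lambda y_i$ have a common point, and by compactness so do the sets $C-y_i$. By a theorem of Sz.-Nagy [15], the only convex bodies whose pairwise intersecting translates always have a common point are the parallelotopes. ∎

In particular, two kinds of bikes that share one capacity give a triangle $C$, and the resulting problem is not representable.

### 5.2 Nonlinear charging

Let type $1$ represent energy use and type $2$ charging. The missing charge $q$ starts at $0$ and must never exceed $Q>0$. A customer $(1,\sigma)$ adds $\sigma$ to $q$. A customer $(2,\sigma)$ applies $\dot q=-\phi(q)$ for time $\sigma$, stopping at $0$, where $\phi$ is Lipschitz and lies between two positive constants.

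Conditions (L1) and (L2) hold because these maps are monotone flows. Condition (L3) holds because the peak of $q$ is continuous, and shortening all customers of type $1$ brings it strictly below $Q$. The rule is renewable, and $q$ is a continuous labeling with one resource.

If the rule is representable, Theorem 2(b) shows that it is a single compartment $w$, and necessarily $w_1=1/Q$ and $w_2\le0$. The route $(1,Q),(2,\sigma),(1,\tau)$ is then feasible exactly when $\tau\le\min\{Q,-Qw_2\sigma\}$. So charging is linear in time. Together with Fact 1, this shows that the rule is representable if and only if $\phi$ is constant on $[0,Q]$.

### 5.3 Robust rebalancing

Finally, the hypothesis on labelings cannot be omitted from Theorem 1. Let the unit demands $w$ of the two BRP types range over the disc of radius $\rho\in(0,1)$ centered at $(1,-1)$. Require $|w\cdot d(W)|\le Q$ for all such $w$ and all subroutes $W$. This rule is representable by Fact 1, and fine staircases show that
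$$g(x)=\big(|x_1-x_2|+\rho\|x\|_2\big)/Q.$$
For $x_1>x_2>0$, the gradients of $g$ are mixed and trace a circular arc. By Lemmas 4 and 7, the rule has no continuous labeling with finitely many resources and no pseudo-polynomial labeling. In contrast, the same disc centered at $(1,1)$ gives a permutation-invariant rule, for which $d(P)$ is a labeling.

## 6 Concluding remarks

We classified the divisible, regular loading rules that have both a GSEC formulation and a continuous or pseudo-polynomial labeling. For convex rules, the two known mechanisms, permutation invariance and pickup-and-delivery compartments, generate all of them.

The classification does not cover constraints that depend on travel times or that distinguish a customer from its two halves, and it concerns routes rather than general trees. Our lower bounds apply to labelings and do not show that pricing is computationally hard. It would be interesting to know whether a rule such as the one in Section 5.3 can be priced in pseudo-polynomial time by a different method.
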